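\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ep}{\epsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Jb}{\bar{J}}
\newcommand{\Jm}{J_{\max}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Var}{Var}

\title{The Price of Component-Code Distance in Generalized LDPC Ensembles Over the BEC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely an uncoupled generalized low-density parity-check (GLDPC) ensemble can approach the capacity of the binary erasure channel when all check nodes have degree $K$, an arbitrary fraction of them use one binary linear component code of minimum distance at least $d$, and the rest are single parity checks. The erasure probability and the variable degree distribution are fixed, with all degrees at least two. Let $r(n,d)$ be the least redundancy of a binary linear code of length $n$ and minimum distance at least $d$. For variable degree two, and $d\to\infty$ with $d/K\to0$, we prove that iterative decoding requires a gap between design rate and capacity of at least $(1-o(1))\,r(\sqrt{Kd},d)/K$. If also $d\geq K^{1/3}\log K$, we construct component codes whose gap under belief propagation is at most $(1+o(1))\,r(\sqrt{Kd}\log(K/d),d)/K$. In this range, the optimal gap therefore lies asymptotically between $1/4$ and $1/2$ times $(d/K)\log_2(K/d)$, and the factor of two is the one that separates the Hamming and Varshamov bounds. We obtain corresponding results for irregular variable degrees. As $K\to\infty$, capacity can be approached if and only if $d/K\to0$. In particular, $(2,K)$-regular ensembles with a single component code attain a gap of $O(K^{-2/3}\log^{4/3}K)$.
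\end{abstract}

\section{Introduction}

In a generalized low-density parity-check (GLDPC) code, some of the single parity-check (SPC) nodes of the Tanner graph are replaced by generalized constraint (GC) nodes, each of which enforces a linear component code \cite{Tanner}. The component is usually chosen for its minimum distance, Hamming codes being a standard example \cite{Lentmaier}. A larger distance helps the error floor, but it takes more parity checks. The question is whether the decoding threshold grows enough to pay for them.

Liu, Olmos, and Koch \cite{LOK} examined this question over the binary erasure channel (BEC). They fix a base degree distribution (DD) with check degree $K$, and turn a fraction $\nu$ of the check nodes into GC nodes with a component code of minimum distance $d$. They bound the coding rate by the Hamming and Varshamov bounds and compute thresholds for components of length at most $15$. A suitable $\nu$ can reduce the gap to capacity, for instance from $0.127$ to $0.082$ for the $(2,6)$ base DD. On the other hand, their examples suggest that strong components lose more in rate than they gain in threshold. Chang \emph{et al.} \cite{Chang} extended the study to a posteriori probability decoding at the GC nodes and to other channels. The thresholds in both works are computed for given components or decoding profiles. They leave open what the best component with parameters $(K,d)$ can do.

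In this paper, we optimize over $\nu$ and over all binary linear component codes, for a fixed erasure probability, a fixed variable DD, and long components. Consider the $(2,K)$ base DD, and let $d\to\infty$ and $d/K\to0$. We show that the gap between design rate and capacity is at least $(1-o(1))\,r(\sqrt{Kd},d)/K$, where $r(n,d)$ is the least redundancy of a binary linear code of length $n$ and minimum distance at least $d$. For $d\geq K^{1/3}\log K$, we achieve the same expression with the length $\sqrt{Kd}$ multiplied by $\log(K/d)$. In this range, and up to this change of length, the design of the component thus reduces to the classical problem of finding the best linear code of a given distance. A constant fraction of the redundancy that the Hamming bound demands of the component can never be recovered as threshold.

Earlier converse bounds for iterative erasure decoding mostly concern node degrees; see \cite{SU} and the recent work \cite{KU}. Our starting point is the area theorem for extrinsic information transfer (EXIT) functions \cite{AKB}. Tillich and Z\'emor \cite{TZ} showed that a large minimum distance forces a sharp threshold of the block erasure probability. We need a different kind of statement, about the number of unrecoverable bits just above that threshold. On the achievability side, capacity can be approached by irregular degrees \cite{Luby}, and GLDPC thresholds can be improved by optimizing the DD \cite{Paolini} or by spatial coupling \cite{Jian}. Closest to our construction are the irregular product codes of Alipour \emph{et al.} \cite{Alipour} and the irregular half-product codes of H\"ager \emph{et al.} \cite{Hager}, which approach the area bound by mixing components of many different strengths. We take the idea of a continuum of strengths from these works and realize it inside one code of prescribed distance. The two settings behave differently: we show that mixtures violate our converse bound, so the bound does not follow from any property of the EXIT function that is preserved under averaging. We are not aware of an earlier determination of the order of the optimal gap in terms of $K$ and $d$.

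The converse rests on an inequality for arbitrary binary linear codes, Theorem~\ref{th:code}. We prove it by encoding an erasure pattern as a smaller pattern and a short label, a strategy familiar from work on sunflowers and thresholds \cite{ALWZ,PP}. One step uses a random sampling argument of the kind applied to locally decodable codes in \cite{KT}.

Section~\ref{sec:ens} defines the ensembles, and Section~\ref{sec:main} states the main result. Sections~\ref{sec:conv} and~\ref{sec:ach} prove the converse and achievable bounds. Section~\ref{sec:var} treats the peeling decoders of \cite{LOK} and mixtures of component codes. Section~\ref{sec:end} lists what remains open. Two lemmas used in the construction are proved in the appendices.

\section{GLDPC Ensembles}\label{sec:ens}

In this section, we fix the notation and recall some standard facts. Logarithms are to base two.

\subsection{Degree distribution and coding rate}

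We fix an erasure probability $\ep\in(0,1)$ and a left DD from the edge perspective,
\[
\lambda(y)=\sum_{i=J}^{\Jm}\lambda_iy^{i-1},\qquad J\geq2,\quad\lambda_J>0 .
\]
Thus $J$ is the smallest variable degree, and $\Jb=1/\int_0^1\lambda$ is the average one. The $(J,K)$-regular base DD has $\lambda(y)=y^{J-1}$ and $\Jb=J$.

All check nodes have degree $K$. A fraction $\nu\in[0,1]$ of them are GC nodes, and the others are SPC nodes. Every GC node uses the same binary linear code $C$, of length $K$ and dimension $K-m$. As in \cite{LOK}, the graph is drawn at random, and the edges of each GC node are assigned to the positions of $C$ uniformly at random. By the rate we always mean the design rate
\begin{equation}\label{eq:rate}
R=1-\Jb\,\frac{1-\nu+\nu m}{K}.
\end{equation}

Let $\varphi(y)=\ep\lambda(y)$ for $y\geq0$, let $F=\varphi^{-1}$, and let $f=\min\{1,F\}$. The function $\varphi$ is increasing and convex, so $F$ and $f$ are concave. We have $\varphi(y)=\Theta(y^{J-1})$ on $(0,1]$, and
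\begin{equation}\label{eq:phi}
\varphi(y)\leq y\varphi'(y)\leq\Jm\,\varphi(y),\qquad
\varphi(cy)\geq c\,\varphi(y)\ \ (c\geq1),\qquad
\int_0^y\varphi\leq\frac{y\varphi(y)}{J}.
\end{equation}
The ratio of the two sides of the last inequality tends to one as $y\to0$.

\subsection{Iterative decoding over the BEC}

For $E\subseteq\{1,\ldots,K\}$, let $C(E)$ be the subcode of $C$ supported in $E$. Let $N(E)$ be its dimension, and let $U(E)$ be its support, that is, the union of the supports of its codewords. If the positions in $E$ are erased, then $U(E)$ is the set of those that cannot be recovered. Let $E_x$ contain each position independently with probability $x$. The EXIT function of $C$ is
\[
h(x)=\frac1K\sum_{i=1}^KP\bigl(i\in U(E_x\cup\{i\})\bigr).
\]

\begin{lemma}\label{lem:exit}
For $x\in[0,1]$,
\[
\Ex N(E_x)=K\int_0^xh,\qquad \Ex|U(E_x)|=Kxh(x),\qquad \Var N(E_x)\leq Kxh(x).
\]
\end{lemma}
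\begin{IEEEproof}
The difference $N(E\cup\{i\})-N(E\setminus\{i\})$ is the indicator of the event $i\in U(E\cup\{i\})$. Differentiating $\Ex N(E_x)$ gives the first identity, which is the area theorem \cite{AKB}. The same event is independent of whether $i\in E_x$, which gives the second identity. The Efron--Stein inequality \cite{BLM} gives $\Var N(E_x)\leq x(1-x)Kh(x)$.
\end{IEEEproof}

Under belief propagation (BP), each GC node recovers every bit that its constraints determine. No decoder that processes one check node at a time can recover more. On a BEC with erasure probability $\ep'$, density evolution reads \cite{AKB,Paolini}
\begin{equation}\label{eq:de}
x_0=\ep',\qquad x_{\ell+1}=\ep'\lambda(\bar h(x_\ell)),\qquad
\bar h(x)=\nu h(x)+(1-\nu)\bigl(1-(1-x)^{K-1}\bigr).
\end{equation}
The threshold $\ep^*$ is the supremum of the values $\ep'$ for which $x_\ell\to0$.

\begin{lemma}\label{lem:area}
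We have $\ep^*\geq\ep$ if and only if $\bar h\leq f$ on $[0,1]$. In that case,
\begin{equation}\label{eq:area}
1-\ep-R=\Jb\int_0^1(f-\bar h)\qquad\text{and}\qquad 1-\nu=O\bigl(K^{-1/(J-1)}\bigr).
\end{equation}
\end{lemma}
\begin{IEEEproof}
If $\bar h\leq f$, then $x_{\ell+1}\leq(\ep'/\ep)x_\ell$, so $\ep^*\geq\ep$. Otherwise, there are $x>0$ and $\ep'<\ep$ with $\ep'\lambda(\bar h(x))>x$. By monotonicity, $x_\ell\geq x$ for all $\ell$, for this and every larger erasure probability. Hence $\ep^*<\ep$.

The identity in \eqref{eq:area} follows from \eqref{eq:rate}, $\int_0^1f=1-\ep/\Jb$, and $\int_0^1h=1-m/K$. Finally, $(1-\nu)/2\leq\bar h(1/K)\leq f(1/K)$ for $K\geq2$.
\end{IEEEproof}

\subsection{The redundancy of optimal linear codes}

Let $r(n,d)$ be the least rank of a binary matrix with $n$ columns in which every set of at most $d-1$ columns is linearly independent. Write $V(n,w)=\sum_{j\leq w}\binom nj$. The Hamming and Varshamov bounds \cite{MS} state that
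\begin{equation}\label{eq:HV}
\log V\bigl(n,\lfloor(d-1)/2\rfloor\bigr)\leq r(n,d)\leq\bigl\lceil\log\bigl(1+V(n-1,d-2)\bigr)\bigr\rceil .
\end{equation}
We also use the estimates $(n/w)^w\leq V(n,w)\leq(en/w)^w$, valid for $1\leq w\leq n$.

\section{The Optimal Gap to Capacity}\label{sec:main}

Let $\Gamma(K,d)$ be the infimum of $1-\ep-R$ over all $\nu\in[0,1]$ and all binary linear codes $C$ of length $K$ and minimum distance at least $d$ for which $\ep^*\geq\ep$. Define
\[
\kappa=\Jb\Bigl(1-\frac1J\Bigr),\qquad
\Lambda=\Bigl(1-\frac1J\Bigr)\log\frac Kd,\qquad
n=\lfloor d\,2^\Lambda\rfloor=\lfloor K^{1-1/J}d^{1/J}\rfloor,\qquad
n_+=\Bigl\lfloor n\log\frac Kd\Bigr\rfloor .
\]
For the $(2,K)$ base DD, $\kappa=1$ and $n=\lfloor\sqrt{Kd}\rfloor$.

Unless stated otherwise, limits are taken along an arbitrary sequence of pairs $(K,d)$ with $d\to\infty$ and $K/d\to\infty$. Implied constants may depend on $\lambda$, on $\ep$, and on a fixed auxiliary parameter $\theta$, but not on $C$ or $\nu$. By \eqref{eq:HV}, every length $n'$ with $\log(n'/d)=(1+o(1))\Lambda$ satisfies
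\begin{equation}\label{eq:r}
\bigl(\tfrac12-o(1)\bigr)d\Lambda\leq r(n',d)\leq(1+o(1))d\Lambda .
\end{equation}
This applies to both $n$ and $n_+$.

\begin{theorem}\label{th:main}
Fix $\lambda$ and $\ep$, and let $d\to\infty$ and $K/d\to\infty$. Then
\begin{equation}\label{eq:conv}
\Gamma(K,d)\geq(\kappa-o(1))\,\frac{r(n,d)}K .
\end{equation}
If in addition $d\geq K^{1/3}$, then
\begin{equation}\label{eq:ach}
\Gamma(K,d)\leq(\kappa+o(1))\,\frac{r(n_+,d)}K+O\bigl(K^{-2/3}\log^{4/3}K\bigr),
\end{equation}
and this bound is achieved with $\nu=1$. For $d\geq K^{1/3}\log K$, the last term can be omitted.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:conv} for \eqref{eq:conv} and Section~\ref{sec:ach} for \eqref{eq:ach}. If $d\geq K^{1/3}\log K$, then $d\Lambda=\Omega(K^{1/3}\log^2K)$, so the last claim follows from \eqref{eq:r}.
\end{IEEEproof}

\begin{corollary}\label{cor:main}
Fix $\lambda$ and $\ep$.
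\begin{enumerate}
\item If $d\geq K^{1/3}\log K$ and $d/K\to0$, then
\[
\frac\kappa2\Bigl(1-\frac1J\Bigr)-o(1)\leq\frac{\Gamma(K,d)}{(d/K)\log(K/d)}\leq\kappa\Bigl(1-\frac1J\Bigr)+o(1).
\]
For the $(2,K)$ base DD, the two constants are $1/4$ and $1/2$.
\item As $K\to\infty$, we have $\Gamma(K,d)=O(K^{-2/3}\log^{4/3}K)$ for all $d\leq K^{1/3}$.
\item As $K\to\infty$, we have $\Gamma(K,d)\to0$ if and only if $d/K\to0$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Part 1) follows from Theorem~\ref{th:main} and \eqref{eq:r}. Since $\Gamma$ is nondecreasing in $d$, part 2) follows from \eqref{eq:ach} with $d=\lceil K^{1/3}\rceil$. Together with \eqref{eq:ach}, it gives the ``if'' direction of part 3). For the other direction, \eqref{eq:conv} and \eqref{eq:r} hold along every admissible sequence. Hence there is a constant $D\geq2$ such that $\Gamma(K,d)\geq\kappa d\Lambda/(4K)$ whenever $D\leq d\leq K/D$. By monotonicity, $\Gamma$ stays bounded away from zero when $d/K$ does.
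\end{IEEEproof}

The factor of two in part 1) is inherited from \eqref{eq:HV}. By \eqref{eq:conv}, any improvement of the upper constant would produce linear codes of length $n$ whose redundancy is below the Varshamov bound by a constant factor. By \eqref{eq:ach}, such codes of length $n_+$ would in turn improve the upper constant.

\section{The Converse Bound}\label{sec:conv}

If $h$ follows the concave curve $f$ closely, then Lemma~\ref{lem:exit} shows that $N(E_x)$ is comparable to $|U(E_x)|$. In other words, the subcode hidden by the erasures has constant rate on its support. In this section, we show that such a subcode is unlikely to be short when $C$ has a large minimum distance.

\subsection{Removing part of a codeword}

Two positions in the support of a binary linear code are \emph{twins} if every codeword takes the same value on both. This relation partitions the support into \emph{twin classes}. The next lemma finds a piece of a codeword, of almost any prescribed size, whose removal changes the twin classes little.

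\begin{lemma}\label{lem:piece}
Let $\theta\in(0,1)$ and $B=\lceil16/\theta^2\rceil$. Let $D$ be a binary linear code with support $U$, where $|U|\leq\rho$ and $\dim D\geq\theta\rho$. Let $w$ be an integer with $1\leq w\leq\theta\rho/2$. Then there are $c\in D$ and $S\subseteq U$ with $w-B<|S|\leq w$ such that the following holds. If $D'$ is the subcode of $D$ that vanishes on $S$, and $U'$ is its support, then
\begin{enumerate}
\item $\supp(c)\setminus U'=S$;
\item the restriction of $c$ to $U'$ differs in at most $Bw$ positions from a vector that is constant on each twin class of $D'$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $g_i\in\mathbb F_2^{\dim D}$, $i\in U$, be the columns of a generator matrix of $D$. Let $c$ be the codeword that is all-one on some information set. Then the columns $g_i$ with $c_i=1$ span the whole space.

We build subspaces $\{0\}=Z_0\subset Z_1\subset\cdots$ with $\dim Z_k=k$, each spanned by columns with $c_i=1$. Put
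\[
S_k=\{i: c_i=1,\ g_i\in Z_k\},\qquad U_k=\{i:g_i\notin Z_k\}.
\]
The columns indexed by $S_k$ span $Z_k$. So the subcode that vanishes on $S_k$ has support $U_k$, and two positions of $U_k$ are twins in it exactly when their columns agree modulo $Z_k$. In particular, every $S_k$ has property 1). Let $\Delta_k$ be the Hamming distance from $c|_{U_k}$ to the nearest vector that is constant on these twin classes. Then $\Delta_0=0$.

Suppose that $|S_k|\leq w$. Then $k\leq w$, so the quotient $Q=\mathbb F_2^{\dim D}/Z_k$ has dimension at least $\theta\rho/2$. For nonzero $v\in Q$, let $a(v)$ be the number of columns with image $v$, and define
\[
b(v)=a(v)+\sum_{\{u,u+v\}}\min\{a(u),a(u+v)\},
\]
where the sum is over unordered pairs with $u\notin\{0,v\}$. There are $b(v)$ pairwise disjoint subsets of $U$, each of size one or two, whose columns sum to $v$ in $Q$.

Choose a basis of $Q$ among the images of the columns with $c_i=1$. We claim that some basis vector has $b(v)\leq B$. Suppose not, and select each position of $U$ independently with probability $\theta/4$. Each basis vector then lies in the span of the selected images with probability at least $1-(1-\theta^2/16)^B>1/2$. The expected dimension of this span therefore exceeds $\theta\rho/4$. This is impossible, since the expected number of selected positions is at most $\theta\rho/4$.

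Take a basis vector $v$ with $b(v)\leq B$, and let $Z_{k+1}$ be the preimage of $\{0,v\}$. Then
\[
1\leq|S_{k+1}|-|S_k|\leq a(v)\leq B .
\]
In this step, the class $v$ disappears and the classes $u$ and $u+v$ merge. A vector that is constant on the old classes becomes constant on the new ones if we overwrite the smaller class of each pair. Hence $\Delta_{k+1}\leq\Delta_k+B$.

Let $k$ be the last index with $|S_k|\leq w$, and put $S=S_k$. Then $|S|>w-B$ and $\Delta_k\leq Bk\leq Bw$.
\end{IEEEproof}

\subsection{An inequality for binary linear codes}

In the next theorem, $n$ is an arbitrary positive integer.

\begin{theorem}\label{th:code}
Let $C$ be a binary linear code of minimum distance at least $d\geq3$. Let $0<x\leq1/2$, $\theta\in(0,1)$, $B=\lceil16/\theta^2\rceil$, and $w=\lfloor(d-1)/2\rfloor$. For every integer $\rho$ with $d/\theta\leq\rho\leq r(n,d)$,
\begin{equation}\label{eq:code}
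P\bigl(|U(E_x)|\leq\rho,\ N(E_x)\geq\theta\rho\bigr)\leq\frac{2xn}{\theta\rho}+2^{(1+\theta)\rho/2}\,V(\rho,Bw)\,(2x)^{w-B}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Write $P(E)$ for $P(E_x=E)$. For $S\subseteq E$,
\begin{equation}\label{eq:weight}
P(E)=\Bigl(\frac x{1-x}\Bigr)^{|S|}P(E\setminus S)\leq(2x)^{|S|}P(E\setminus S).
\end{equation}
Split the event in \eqref{eq:code} into two families of patterns. The family $\mathcal A$ contains those $E$ for which $C(E)$ has more than $(1+\theta)\rho/2$ twin classes, and $\mathcal B$ contains the others.

\emph{Patterns in $\mathcal A$.} Since $|U(E)|\leq\rho$, more than $\theta\rho$ twin classes are singletons. Let $\{i\}$ be one of them, and put $E'=E\setminus\{i\}$. For any other $j\in U(E)$, the coordinate functionals of $C(E)$ at $i$ and $j$ are distinct and nonzero, hence independent over $\mathbb F_2$. So some codeword of $C(E)$ vanishes at $i$ but not at $j$. It follows that $U(E')=U(E)\setminus\{i\}$.

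Let $H$ be a parity-check matrix of $C$. Some codeword of $C(E)$ is nonzero at $i$, so column $i$ of $H$ lies in the span of the columns indexed by $U(E')$. This span depends only on $E'$, and its dimension is less than $\rho\leq r(n,d)$. By the definition of $r(n,d)$, it contains fewer than $n$ columns of $H$. Thus each $E'$ arises from fewer than $n$ pairs $(E,i)$. Summing \eqref{eq:weight} over all pairs gives
\[
\theta\rho\,P(\mathcal A)\leq2xn .
\]

\emph{Patterns in $\mathcal B$.} We have $w\leq\theta\rho/2$, so Lemma~\ref{lem:piece} applies to $D=C(E)$. Fix a resulting pair $(c,S)$ for each $E$, and put $E'=E\setminus S$. Then $D'=C(E')$ and $U'=U(E')$. Encode $E$ by the pair $(E',z)$, where $z$ agrees with $c$ on $U(E')$ and is zero elsewhere. By property 1), $c=z+\mathbf 1_S$.

This encoding is injective. Indeed, if two patterns with sets $S$ and $\tilde S$ give the same pair, then $\mathbf 1_S+\mathbf 1_{\tilde S}$ is a codeword of weight at most $2w<d$. So $S=\tilde S$, and the patterns coincide.

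Every twin class of $C(E')$ is a union of twin classes of $C(E)$. Hence, for every $E'$ that occurs, $C(E')$ has at most $(1+\theta)\rho/2$ twin classes and $|U(E')|\leq\rho$. By property 2), at most $2^{(1+\theta)\rho/2}V(\rho,Bw)$ labels $z$ occur with it. Since $|S|>w-B$, summing \eqref{eq:weight} bounds $P(\mathcal B)$ by the second term in \eqref{eq:code}.
\end{IEEEproof}

\subsection{Proof of the converse bound}

We now prove \eqref{eq:conv}, with $n$ as in Section~\ref{sec:main}. Consider any $C$ and $\nu$ admitted in the definition of $\Gamma(K,d)$. Fix $\theta\in(0,1)$, and let
\[
\rho=\lfloor(1-\theta)\,r(n,d)\rfloor .
\]
By \eqref{eq:r}, $\rho=\Theta(d\Lambda)=o(K)$, and eventually $\rho\geq d/\theta$. Choose $y$ with $Ky\varphi(y)=(1-\theta)\rho$, and put $x=\varphi(y)$. Then
\[
y=f(x)=\Theta\bigl((\rho/K)^{1/J}\bigr),\qquad x=\Theta\bigl(2^{-\Lambda}\Lambda^{1-1/J}\bigr).
\]

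The first term in \eqref{eq:code} is $O(\Lambda^{-1/J})$. For the second, we have
\begin{align*}
(1+\theta)\rho/2&\leq(1-\theta^2+o(1))\,d\Lambda/2,\\
\log V(\rho,Bw)&=O(d\log\Lambda),\\
(w-B)\log(2x)&=-(1-o(1))\,d\Lambda/2 .
\end{align*}
Its logarithm is therefore at most $-(\theta^2-o(1))d\Lambda/2$. Hence the probability in \eqref{eq:code} tends to zero.

By Lemma~\ref{lem:area}, $\nu\to1$ and $h(x)\leq y/\nu$. Lemma~\ref{lem:exit} then gives
\[
\Ex|U(E_x)|\leq(1-\theta+o(1))\rho,\qquad\Var N(E_x)=O(\rho).
\]
By Markov's inequality, $|U(E_x)|\leq\rho$ with probability at least $\theta-o(1)$. Consequently, $N(E_x)<\theta\rho$ with probability at least $\theta-o(1)$. By Chebyshev's inequality, this requires
\begin{equation}\label{eq:smallN}
K\int_0^xh=\Ex N(E_x)\leq\theta\rho+O(\sqrt\rho).
\end{equation}

On the other hand, \eqref{eq:phi} gives $\int_0^xf=xy-\int_0^y\varphi\geq(1-1/J)xy$. Also $\bar h\leq h+1-\nu$, and $1-\nu=o(y)$ by \eqref{eq:area}. The integrand in \eqref{eq:area} is nonnegative, so we may restrict the integral to $[0,x]$. With \eqref{eq:smallN} and $Kxy=(1-\theta)\rho$, we obtain
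\[
1-\ep-R\geq\Jb\Bigl[\Bigl(1-\frac1J\Bigr)(1-\theta)-\theta-o(1)\Bigr]\frac\rho K .
\]
Since $\theta$ is arbitrary, \eqref{eq:conv} follows.

\section{The Achievable Bound}\label{sec:ach}

In this section, we assume $d\geq K^{1/3}$ and take $\nu=1$. The converse suggests the shape of a good EXIT function. It should stay near zero until $Kxf(x)$ reaches the redundancy of an optimal code, jump there, and follow $f$ afterwards. We produce the jump with one short code of distance $d$, and the rest of the curve with many weaker blocks.

\subsection{Building blocks}

Call a binary matrix with $q$ columns \emph{$t$-good} if at most a fraction $K^{-8}$ of its sets of $\min\{t,q\}$ columns are linearly dependent. The same bound then holds for sets of any smaller size. In the notation of \cite{LOK}, the decoding profile satisfies $p_w\geq1-K^{-8}$ for $w\leq\min\{t,q\}$.

The \emph{failure function} of a matrix with $q$ columns is
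\[
e(x)=\sum_{i=1}^qP\bigl(\text{the columns in }E_x\cup\{i\}\text{ are dependent}\bigr).
\]
For uniformly random $i$, the set $E_x\cup\{i\}$ has size $1+\Bin(q-1,x)$ and is uniform given its size. So a $t$-good matrix satisfies
\begin{equation}\label{eq:good}
e(x)\leq q\bigl[P(\Bin(q-1,x)\geq t)+K^{-8}\bigr].
\end{equation}
For a block-diagonal matrix with specified blocks, we define the failure function as the sum of those of the blocks. It is an upper bound on the probability that the erased columns of some block are dependent.

An optimal code need not perform well on random erasures. The first lemma extracts from it a shorter code that does.

\begin{lemma}\label{lem:seed}
Fix $\theta\in(0,1/10)$. If $d\geq K^{1/3}$ and $K/d$ is sufficiently large, there is an integer $M$ with $d\Lambda/3\leq M\leq r(n_+,d)$ and the following property. For every integer $n_0$ with $M\leq n_0\leq n\Lambda^{2/3}$, there is a matrix $H^*$ with $8n_0$ columns and at most $(1+6\theta)M$ rows such that any $d-1$ columns are independent and the first $n_0$ columns form an $M$-good matrix.
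\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:seed}.
\end{IEEEproof}

The second lemma reproduces the part of $f$ between two heights $a$ and $b$.

\begin{lemma}\label{lem:ramp}
Let $K$ be sufficiently large. Let $0<a<b\leq1$ be multiples of $1/K$ with $2\leq b/a\leq4$ and $\mu=Ka\varphi(a)\geq K^{1/3}$. There is a block-diagonal matrix with $K(b-a)$ columns, at least $\mu$ rows, and at most
\[
K\int_a^b\varphi+O\bigl(\mu^{1/3}\log^{4/3}K\bigr)
\]
rows, whose failure function satisfies
\[
e(x)\leq K\max\{F(x)-a,0\}+K^{-5}\qquad\text{for }0\leq x\leq\varphi(b).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:ramp}.
\end{IEEEproof}

The third lemma absorbs small additive errors.

\begin{lemma}\label{lem:slack}
Let $\tilde\ep=\ep+1/K$, and let $\tilde f$ be defined like $f$ with $\tilde\ep$ in place of $\ep$. If $\nu=1$, $d\geq3$, $h\leq\tilde f+K^{-4}$ on $[0,1]$, and $K$ is sufficiently large, then $\ep^*\geq\ep$.
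\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:area}, it suffices to show that $\ep\lambda(h(x))\leq x$. We have $\tilde\ep\lambda(h(x))\leq x+\Jm K^{-4}$ and $\ep/\tilde\ep\leq1-1/K$. This settles the case $x\geq K^{-2}$. For $x<K^{-2}$, the condition $d\geq3$ gives $\lambda(h(x))\leq h(x)\leq P(|E_x|\geq2)\leq K^2x^2\leq x$.
\end{IEEEproof}

All estimates in this section and in the appendices are uniform for $\ep$ in a compact subset of $(0,1)$. Replacing $\ep$ by $\tilde\ep$ costs only $1/K$ in the gap. It is therefore enough to construct a code of the required rate and distance with $h\leq f+K^{-4}$.

\subsection{The parity-check matrix}

Fix $\theta\in(0,1/10)$, and take $M=\Theta(d\Lambda)$ from Lemma~\ref{lem:seed}. Let $n_0$ be the largest integer with $n_0\varphi(n_0/K)\leq(1-\theta)M$, and put $y_0=n_0/K$. Then
\begin{equation}\label{eq:n0}
y_0\to0,\qquad n_0=\Theta\bigl(n\Lambda^{1/J}\bigr),\qquad n_0\varphi(y_0)=(1-\theta)M-O(1).
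\end{equation}
Eventually $M\leq n_0\leq n\Lambda^{2/3}$, so Lemma~\ref{lem:seed} provides $H^*$.

Choose $p$ with $1/4<2^{p-1}y_0\leq1/2$; eventually $4\leq p\leq\log K$. Put $y_{-1}=0$, $y_k=2^ky_0$ for $0\leq k<p$, and $y_p=1$. For $0\leq k\leq p$, \emph{segment} $k$ consists of the positions $Ky_{k-1}<i\leq Ky_k$. By \eqref{eq:phi} and \eqref{eq:n0}, the numbers $\mu_k=Ky_{k-1}\varphi(y_{k-1})$, $1\leq k\leq p$, eventually satisfy
\begin{equation}\label{eq:mu}
\mu_1\geq d\Lambda/4\geq K^{1/3},\qquad\mu_{k+1}\geq4\mu_k,\qquad\mu_p\leq K .
\end{equation}

Let $D_0$ consist of the first $n_0$ columns of $H^*$. For $1\leq k\leq p$, let $D_k$ be the matrix of Lemma~\ref{lem:ramp} for $(a,b)=(y_{k-1},y_k)$. The parity-check matrix $H$ of $C$ has $p+1$ groups of rows:
\begin{itemize}
\item Group $0$ contains $H^*$ in segments $0$ to $3$.
\item For $1\leq k\leq p$, group $k$ contains $D_k$ in segment $k$.
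\item For $4\leq k\leq p$, group $k-1$ also contains a matrix $G_k$ in segment $k$, chosen below.
\end{itemize}
All other entries are zero. Thus $H$ is block upper triangular, with diagonal blocks $D_0,\ldots,D_p$.

\subsection{Minimum distance}

By the choice of $H^*$, no nonzero codeword of weight less than $d$ is supported in segments $0$ to $3$. Choose the $G_k$ uniformly at random, and consider a vector whose last nonzero segment is $k\geq4$. Its syndrome in group $k-1$ is uniformly distributed. By \eqref{eq:mu}, that group has at least $\mu_{k-1}\geq4^{k-3}d\Lambda$ rows.

Since $y_k\leq2^{k+1}y_0$, the number of such vectors of weight less than $d$ is at most $(eKy_k/d)^d$, which is eventually at most $2^{d(k+2\Lambda)}$. Once $\Lambda\geq4$, the expected number of nonzero codewords of weight less than $d$ is at most
\[
\sum_{k\geq4}2^{d(k+2\Lambda-4^{k-3}\Lambda)}\leq\sum_{k\geq4}2^{-dk}<1 .
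\]
We fix the $G_k$ so that $C$ has minimum distance at least $d$.

\subsection{Threshold}

Let $e_k$ be the failure function of $D_k$, where $D_0$ counts as a single block. For $x\leq\varphi(y_0)$, we have $n_0x\leq(1-\theta)M$. Since $M\geq K^{1/3}$, \eqref{eq:good} and the Chernoff bound give $e_0(x)\leq K^{-5}$.

Fix $x<\ep$, and let $k\geq0$ be the least index with $F(x)\leq y_k$. Let $i$ lie in segment $k$ or later, and suppose that $i\in U(E\cup\{i\})$. Take a codeword supported in $E\cup\{i\}$ that is nonzero at $i$, and let $k'$ be its last nonzero segment. Its restriction to that segment lies in the kernel of $D_{k'}$. If $i$ belongs to segment $k'$, then the columns in $E\cup\{i\}$ of the block containing $i$ are dependent. Otherwise $k'>k$, and the columns in $E$ of some block of $D_{k'}$ are dependent. We count all positions before segment $k$ as failures and obtain
\[
Kh(x)\leq Ky_{k-1}+e_k(x)+(K+1)\sum_{k'>k}e_{k'}(x).
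\]
Here $e_k(x)\leq K(F(x)-y_{k-1})+K^{-5}$, and $e_{k'}(x)\leq K^{-5}$ for $k'>k$. Hence $h(x)\leq f(x)+K^{-4}$. For $x\geq\ep$, this inequality holds because $f(x)=1$.

\subsection{Coding rate}

By \eqref{eq:mu}, $\sum_k\mu_k^{1/3}=O(K^{1/3})$. Counting the rows of $H$ gives
\[
m\leq(1+6\theta)M+K\int_{y_0}^1\varphi+O\bigl(K^{1/3}\log^{4/3}K\bigr),
\]
where the implied constant does not depend on $\theta$. By \eqref{eq:n0} and the remark after \eqref{eq:phi},
\[
K\int_{y_0}^1\varphi=\frac{\ep K}{\Jb}-(1-\theta+o(1))\frac MJ .
\]
Therefore
\[
1-\ep-R=\frac{\Jb m}K-\ep\leq(\kappa+7\Jb\theta+o(1))\frac MK+O\bigl(K^{-2/3}\log^{4/3}K\bigr).
\]
Since $M\leq r(n_+,d)$ and $\theta$ is arbitrary, this proves \eqref{eq:ach}.

\section{Other Decoders and Several Component Codes}\label{sec:var}

In this section, we show that the achievable bound needs bitwise decoding at the GC nodes, and that the converse bound does not extend to arbitrary mixtures of component codes.

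\subsection{Peeling decoders}

The bounded-distance, maximum-likelihood, and probabilistic peeling decoders of \cite{LOK} (BD-PD, ML-PD, and P-PD) resolve all erasures at a GC node at once or none of them. For long components, this restriction is costly.

\begin{lemma}\label{lem:peel}
Fix $\lambda$ and $\ep$, and let $K\to\infty$. If the threshold under BD-PD, ML-PD, or P-PD is at least $\ep$, then $1-\ep-R\geq(\Jb-1)\ep-o(1)$, whatever the choice of $C$ and $\nu$.
\end{lemma}
\begin{IEEEproof}
No pattern of more than $m$ erasures is decodable. So all three decoders are dominated by the ideal bounded-distance decoder that resolves every GC node with at most $m$ erasures. Its density evolution is \eqref{eq:de} with $h(x)=P(\Bin(K-1,x)\geq m)$; see, e.g., \cite{Paolini}. As in Lemma~\ref{lem:area}, we get $\nu\to1$ and $\nu h\leq f$. For fixed $x<\ep$, we have $f(x)<1$, so the law of large numbers forces $m\geq(x-o(1))K$. Letting $x\to\ep$ and using \eqref{eq:rate} gives $R\leq1-\Jb\ep+o(1)$.
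\end{IEEEproof}

\subsection{Mixtures of component codes}

If different GC nodes may use different codes, then $h$ and $m$ in \eqref{eq:de} and \eqref{eq:rate} are replaced by their averages. The next lemma adapts the mixtures of \cite{Alipour,Hager} to our setting.

\begin{lemma}\label{lem:mix}
Fix $\lambda$ and $\ep$, and let $d\to\infty$ and $K/d\to\infty$. There is a mixture of binary linear codes, each of length $K$ and minimum distance at least $d$, with $\ep^*\geq\ep$ and
\[
1-\ep-R=O\Bigl(\Bigl(\frac{d\Lambda}K\Bigr)^{J/(J-1)}+\frac{\log K}K\Bigr)=o\bigl(\Gamma(K,d)\bigr).
\]
\end{lemma}
\begin{IEEEproof}
Let $t_0=\lceil d\log(eK/d)\rceil$. For $t\geq t_0$, take a uniformly random matrix with $K$ columns and $t+\lceil9\log K\rceil$ rows. Any fixed set of at most $t$ columns is dependent with probability at most $K^{-9}$, so the matrix fails to be $t$-good with probability at most $1/K$. Its kernel has minimum distance less than $d$ with probability at most $K^{-9}$. Fix a matrix with neither defect for each $t$.

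Take $\nu=1$, and mix these codes according to the law of $t=\max\{t_0,\lceil(K-1)\varphi(Z)\rceil\}$, with $Z$ uniform on $[0,1]$. Let $W\sim\Bin(K-1,x)$ be independent of $Z$. By \eqref{eq:good} and the concavity of $f$, the average EXIT function is at most
\[
P(W\geq t)+K^{-8}\leq\Ex f\bigl(W/(K-1)\bigr)+K^{-8}\leq f(x)+K^{-8}.
\]
The average redundancy is at most $\ep K/\Jb+t_0F(t_0/(K-1))+O(\log K)$. The proof of Lemma~\ref{lem:slack} applies to mixtures without change, and this gives the stated gap. It is $o(d\Lambda/K)$, hence $o(\Gamma(K,d))$ by \eqref{eq:conv} and \eqref{eq:r}.
\end{IEEEproof}

\section{Conclusions and Future Work}\label{sec:end}

For a fixed erasure probability and left DD, and for $K^{1/3}\log K\leq d=o(K)$, the best gap to capacity of the ensembles of \cite{LOK} under BP is of order $(d/K)\log(K/d)$. Its leading term is bounded on both sides by the redundancy of optimal linear codes. As $K\to\infty$, components of linear minimum distance cannot approach capacity for any fraction of GC nodes. Suitable components of sublinear distance can, even on a $(2,K)$-regular graph.

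Three questions remain. First, we have not determined the order of $\Gamma(K,d)$ when $d$ is much smaller than $K^{1/3}$, and we do not claim that the exponent $2/3$ in Corollary~\ref{cor:main} is optimal. Second, we do not know whether $r(n_+,d)=(1+o(1))r(n,d)$, which would make the leading terms in Theorem~\ref{th:main} asymptotically equal. Third, our bounds on the gap are asymptotic in $K$. They do not identify the best components at the short lengths considered in \cite{LOK}.

\appendices

\section{Proof of Lemma~\ref{lem:seed}}\label{app:seed}

Start from a matrix with $n_+$ columns and rank $r(n_+,d)$ in which any $d-1$ columns are independent. Suppose that the current matrix has $n'$ columns and rank $r'$. If some subspace of dimension at most $(1-\theta)r'$ contains at least $\theta n'$ columns, keep only these columns and repeat.

After $s_0=\lceil2/\theta\rceil$ steps, we would have at least $\theta^{s_0}n_+$ columns and rank at most $e^{-2}r(n_+,d)$. This contradicts \eqref{eq:r}. So the process stops earlier, at a matrix with
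\[
n'\geq\theta^{s_0}n_+,\qquad\bigl(\tfrac12-o(1)\bigr)d\Lambda\leq r'\leq r(n_+,d),
\]
in which every subspace of dimension at most $(1-\theta)r'$ contains fewer than $\theta n'$ columns. Delete dependent rows, so that $r'$ rows remain, and put $M=\lfloor(1-\theta)r'\rfloor$. Eventually $M\geq d\Lambda/3$. Since $n'/(n\Lambda^{2/3})\to\infty$, we also have $n'\geq8n_0\geq2M$.

Permute the columns uniformly at random, and append $\lceil4\theta M\rceil$ uniformly random rows. The number of rows is then at most $(1+6\theta)M$, and any $d-1$ columns are still independent.

Fix a set of $M$ column positions, and reveal the first $r'$ entries of these columns one column at a time. Each lies in the span of its predecessors with conditional probability at most $\theta n'/(n'-M)\leq2\theta$. The dimension of the kernel of this $r'\times M$ matrix is therefore stochastically dominated by $\Bin(M,2\theta)$. By Hoeffding's inequality, it is at most $3\theta M$ except with probability $e^{-2\theta^2M}$. In that case, the probability that some nonzero vector of the kernel also satisfies the appended rows is at most $2^{-\theta M}$.

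The expected fraction of dependent $M$-sets among the first $n_0$ columns is thus at most $e^{-2\theta^2M}+2^{-\theta M}$. This is eventually at most $K^{-8}$, because $M\geq K^{1/3}$. Choose an outcome in which the fraction does not exceed its expectation, and keep the first $8n_0$ columns.

\section{Proof of Lemma~\ref{lem:ramp}}\label{app:ramp}

The construction rounds $F$ to a staircase, and the binomial distribution averages out the rounding errors. A related effect is used for polynomials with quantized Bernstein coefficients in \cite{GL}.

\subsection{Two standard inequalities}

For a binomial random variable $W$, $0<u\leq1$, and $\omega\geq\Ex W$, the Chernoff bounds state that
\[
P\bigl(W\geq(1+u)\omega\bigr)\leq e^{-u^2\omega/3},\qquad P\bigl(W\leq(1-u)\Ex W\bigr)\leq e^{-u^2\Ex W/2}.
\]
Let $Y$ be a real random variable with finitely many values, and let $\{Y\}$ be its fractional part. The Erd\H{o}s--Tur\'an inequality \cite[Ch.~2, Th.~2.5]{KN} gives, for every integer $k_0\geq1$,
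\begin{equation}\label{eq:ET}
\sup_{0\leq u\leq1}\bigl|P(\{Y\}<u)-u\bigr|=O\Bigl(\frac1{k_0}+\sum_{k=1}^{k_0}\frac{|\Ex e^{2\pi\mathrm ikY}|}k\Bigr),
\end{equation}
with an absolute constant. It is stated there for finite sequences and extends to $Y$ by rational approximation of the probabilities. The left-hand side is an upper bound on $|\Ex\{Y\}-1/2|$.

\subsection{The blocks and their rows}

Let $A$ be a sufficiently large constant, depending only on $\lambda$ and $\ep$. Put
\[
T=K(b-a),\quad L=\lceil(A\mu\log K)^{1/3}\rceil,\quad q=\lceil T/L\rceil,\quad\eta=\sqrt{AL\log K/\mu},\quad s=\lceil\log K\rceil .
\]
Since $\mu\geq K^{1/3}$, both $\eta$ and $sL^2/\mu$ tend to zero as $K\to\infty$, uniformly in $a$ and $b$. For large $K$, we also have $T\geq\mu\geq L$ and
\begin{equation}\label{eq:q}
\mu/L\leq q\varphi(a)\leq4\mu/L .
\end{equation}

Split the $T$ columns into $L$ blocks of lengths $\lfloor T/L\rfloor$ or $q$, with the shorter blocks first. The first $j$ blocks then contain at most $jT/L$ columns. For $1\leq j\leq L$, define
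\[
z_j=a+\Bigl(j-\frac12\Bigr)\frac{b-a}L,\qquad t_j=\bigl\lceil q\,\varphi\bigl(\max\{z_j,(1+2\eta)a\}\bigr)\bigr\rceil+s .
\]
Block $j$ is a $t_j$-good matrix with $t_j+\lceil8\log K\rceil$ rows. Such a matrix exists, because in a uniformly random one any fixed set of at most $t_j$ columns is dependent with probability at most $K^{-8}$.

The total number of rows is at least $Lq\varphi(a)\geq\mu$. For the upper bound, convexity of $\varphi$ gives $\sum_jq\varphi(z_j)\leq K\int_a^b\varphi+L$. At most $4\eta L$ indices have $z_j<(1+2\eta)a$. By \eqref{eq:phi} and \eqref{eq:q}, each of them needs $O(\eta\mu/L)$ further rows. The total excess over $K\int_a^b\varphi$ is therefore
\[
O(\eta^2\mu+L\log K)=O(L\log K)=O\bigl(\mu^{1/3}\log^{4/3}K\bigr).
\]

\subsection{The failure function}

Let $0\leq x\leq\varphi(b)$ and $y=F(x)$. Let $W\sim\Bin(q,x)$, and let $X$ be the number of indices $j$ with $W\geq t_j$. Since $t_j$ is nondecreasing in $j$, \eqref{eq:good} gives
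\begin{equation}\label{eq:X}
e(x)\leq\frac TL\,\Ex X+K^{-7}.
\end{equation}

Suppose first that $y\leq(1+\eta)a$, and put $\omega=q\varphi((1+\eta)a)$. Then $\omega\geq\max\{\Ex W,\mu/L\}$, and $t_1\geq(1+\eta/2)\omega$ by \eqref{eq:phi}. Hence $P(X>0)\leq e^{-\eta^2\mu/(12L)}\leq K^{-8}$ for large $A$. So $e(x)\leq2K^{-7}$.

Now suppose that $(1+\eta)a<y\leq b$. Define
\[
\alpha=\frac{L(y-a)}{b-a},\qquad\beta=\frac{LF'(x)}{q(b-a)},\qquad Y=\alpha+\beta(W-qx-s)+\frac12 .
\]
By \eqref{eq:phi}, $y/(\Jm x)\leq F'(x)\leq y/x$. Together with \eqref{eq:q}, this gives
\begin{equation}\label{eq:beta}
qx=\Theta(\mu/L),\qquad\beta=\Theta(L^2/\mu),
\end{equation}
with constants independent of $A$. In particular, $\beta s\to0$.

If $W\geq t_j$, then concavity of $F$ gives
\[
z_j\leq F\Bigl(\frac{W-s}q\Bigr)\leq y+F'(x)\,\frac{W-qx-s}q ,
\]
that is, $j\leq Y$. Therefore $X\leq\max\{0,\lfloor Y\rfloor\}$. For large $K$, the event $Y<0$ implies
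\[
qx-W>\frac\alpha\beta\geq qx\,\frac{y-a}y\geq\frac{\eta qx}2 .
\]
It has probability at most $e^{-\eta^2\mu/(8L)}\leq K^{-8}$. Moreover, $\lfloor Y\rfloor\geq-\beta qx-1$, and $\beta qx=O(L)$. It follows that
\begin{equation}\label{eq:EX}
\Ex X\leq\Ex\lfloor Y\rfloor+O(LK^{-8})=\alpha-\beta s+\tfrac12-\Ex\{Y\}+O(LK^{-8}).
\end{equation}

Apply \eqref{eq:ET} with $k_0=\lfloor1/(2\beta)\rfloor$. For $1\leq k\leq k_0$, we have $\sin(\pi k\beta)\geq2\beta$, so
\[
|\Ex e^{2\pi\mathrm ikY}|=\bigl(1-4x(1-x)\sin^2(\pi k\beta)\bigr)^{q/2}\leq e^{-8qx(1-x)\beta^2}.
\]
Since $x\leq\ep$, \eqref{eq:beta} gives $qx(1-x)\beta^2=\Omega(L^3/\mu)=\Omega(A\log K)$. For large $A$, each of these Fourier coefficients is thus at most $K^{-8}$. As $\beta=\Omega(1/K)$, we conclude that $|\Ex\{Y\}-1/2|=O(\beta)$, which is at most $\beta s$ for large $K$.

By \eqref{eq:EX}, $\Ex X\leq\alpha+O(LK^{-8})$. Substituting this in \eqref{eq:X} yields
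\[
e(x)\leq K(y-a)+O(K^{-7})\leq K(F(x)-a)+K^{-5},
\]
which completes the proof.

\end{document}
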